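# The price of reconciling design-based and model-based inferences with several hard-to-change factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a uniform split-plot experiment, the variance estimator clustered by whole-plot is conservative for all potential outcomes and unbiased when the classical mixed-effects model holds. Design-based validity is therefore free. We ask which layouts share this property when each two-level factor has its own whole-plots, and what validity costs in the others. We construct potential outcomes whose observed data follow the mixed-effects model exactly, under every assignment, although the model-based standard error is too small. This gives finite-sample lower bounds for all conservative variance estimators and all valid confidence sets. Under assignment by fair coins, we determine the exact variance inflation required by every layout. It equals one if and only if no connected component of the layout contains more than half of the units. For orthogonal layouts, it is a fractional covering number, and a weighted sum of one-way cluster-robust variances attains it asymptotically, also under complete randomization. In a balanced strip-plot experiment, for example, a valid interval for the interaction must be $\sqrt2$ times as long as the classical one even when the classical model is true. For strip-plot experiments with any allocation, we give an estimator that attains the variance bound in finite samples.

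*Keywords:* cluster-robust standard error; fractional covering; mixed-effects model; potential outcome; strip-plot design.

## 1. Introduction

The split-plot design handles a hard-to-change factor by holding it fixed on groups of units, the whole-plots. Zhao and Ding (2022) showed that suitable least-squares fits, with covariances clustered by whole-plot, give valid design-based inference for such experiments. Their formulas have a further consequence. In a uniform design, the bias of the variance estimator vanishes under constant effects. An analyst who distrusts the classical mixed-effects model thus loses nothing, to first order, if the model is right.

Many experiments have several hard-to-change factors, each with its own whole-plots (Miller, 1997; Mee and Bates, 1998; Arnouts and Goos, 2012). Is the reconciliation free because of randomization, or because of the split-plot layout? If it is not always free, what does it cost?

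Earlier work studies particular estimators or classes of estimators. Mukerjee and Dasgupta (2022) treated unequal whole-plots, and Alqallaf, Huda and Mukerjee (2019) treated strip-plots replicated in blocks. Yap (2023) and Xu and Yap (2024) showed that the two-way estimator of Cameron, Gelbach and Miller (2011) can be anti-conservative. They found the sum of the two one-way estimators (Davezies, D'Haultfœuille and Guyonvarch, 2018) valid but often very conservative. Tian et al. (2026) optimized over a family of conservative variances for two-sided randomization. Harshaw, Middleton and Sävje (2021), Yap (2026) and Klosin and Roth (2026) gave optimality or admissibility results for quadratic estimators. These results leave room for a procedure that inspects the data and reports the classical standard error when the classical model fits. Nonlinear procedures can indeed improve on quadratic ones (Aronow, Green and Lee, 2014).

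Our first result rules out such a procedure in crossed layouts. It bounds every conservative variance estimator and every valid confidence set from below, in finite samples, on data from the classical model. To our knowledge, no such bound was available for these designs.

Our second result gives the exact price of an arbitrary layout under assignment by fair coins. The price is one exactly when the whole-plots of all factors nest in common clusters, none holding more than half of the units. For orthogonal layouts, it is the fractional number of split-plot structures needed to cover the factors.

Our third result attains the bounds by least squares. For the strip-plot design, it identifies how much of the double counting in the sum of two cluster-robust variances can be removed. Under equal allocation, none of it can.

Throughout, $1$, $I$ and $J$ denote the vector of ones, the identity matrix and the matrix of ones. We write $\circ$ for the entrywise product and $\preceq$ for the positive semi-definite order. The symbols $\Phi$, $q_\alpha$ and $|C|$ denote the standard Normal distribution function, $\Phi^{-1}(1-\alpha/2)$ and the Lebesgue measure of $C$. All proofs are in the Supplementary Material.

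## 2. Setting

### 2.1. Motivating examples

**Example 1 (strip-plot).** The units form a rectangular array. One factor is assigned to rows and another to columns. The rows and columns may be washer and dryer loads (Miller, 1997), or buyers and sellers (Bajari et al., 2023). Additive row and column effects cancel from the estimated interaction, so the classical analysis estimates it with unit-level precision.

**Example 2 (split-lot).** Wafers pass through several processing stages and are regrouped into batches at each stage (Mee and Bates, 1998). Each stage has a factor that is constant within its batches. With three stages, the batches may be the rows, columns and letters of a Latin square.

### 2.2. Randomization, potential outcomes, and causal estimands

There are $N$ units and $K$ factors with levels $\pm1$. Factor $k$ has a partition $\mathcal C_k$ of the units into $W_k\ge2$ whole-plots, and is constant on each of them. The whole-plots of an easy-to-change factor are single units. We call $(\mathcal C_1,\dots,\mathcal C_K)$ the *layout*. Let $P_k$ be the projection that averages within the whole-plots of factor $k$, and put $P_0=J/N$ and $H=I-P_0$.

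Unit $i$ receives $Z_i\in\{\pm1\}^K$, and the law of $Z=(Z_1,\dots,Z_N)$ does not depend on the potential outcomes. We call the randomization *balanced* if the factors are assigned independently, each in one of the following ways:

- (a) by an independent fair coin for each whole-plot;
- (b) by complete randomization of half of its whole-plots to each level;
- (c) as in (b), independently within each whole-plot of a coarser factor.

The $2^2$ split-plot design with equal allocation uses (b) for the first factor and (c) for the second.

Let $Y_i(z)$ be the potential outcomes, with averages $\bar Y(z)$, and let $Y=(Y_i(Z_i))_{i=1}^N$. For $S\subseteq\{1,\dots,K\}$, put $\chi_S(z)=\prod_{k\in S}z_k$. Fix a nonempty set $F$ of factors. The estimand is the factorial effect
$$\tau=2^{-K}\sum_z\chi_F(z)\bar Y(z).$$
For $K=2$, the main effects of Zhao and Ding (2022) are $2\tau$ with $|F|=1$, and their interaction is $4\tau$ with $|F|=2$.

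Let $d_S=(\chi_S(Z_i))_{i=1}^N$, and abbreviate $d_{\{k\}}$ to $d_k$. The matrix $D$ with columns $d_S$ is the design matrix of the saturated factorial regression. In the main text, $E$ and $\mathrm{var}$ without subscripts refer to the randomization with the potential outcomes fixed.

### 2.3. The model-based benchmark

The classical mixed-effects model is
$$Y_i(z)=\sum_S\beta_S\chi_S(z)+\eta_i+\epsilon_i,\qquad \eta\sim\mathcal N(0,\Omega),\quad \epsilon\sim\mathcal N(0,\sigma^2I),\tag{1}$$
with $\eta$ and $\epsilon$ independent. The vector $\eta$ collects the whole-plot random effects. We fix $\Omega\succeq0$ and $\sigma>0$, and allow all procedures to know them. Under (1), $\tau=\beta_F$.

Write $\mathbb P_\beta$ and $E_\beta$ for the law of $(Z,Y)$ under (1) and its expectation. Let $v_{\rm mod}$ be the variance of the generalized least-squares estimator of $\beta_F$ given $Z$. If this varies with $Z$, take its minimum over the possible assignments, which we assume is finite.

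## 3. A lower bound for all design-based procedures

Define
$$\nu=\max\Big\{\sum_k y_k:\ y_k\ge0,\ \ \sum_k y_k(P_k-P_0)\preceq I\Big\}.\tag{2}$$
Then $1\le\nu\le K$. Take a maximizer $y$, and draw independently
$$u_k\sim\mathcal N(0,y_kP_k),\qquad e\sim\mathcal N\Big(0,\ H-\sum_ky_k(P_k-P_0)\Big),\qquad\eta\sim\mathcal N(0,\Omega).$$
The *twin* of model (1) is the random population
$$Y_i(z)=\sum_S\beta_S\chi_S(z)+\eta_i+\sigma\chi_F(z)\Big(e_i+\sum_kz_ku_{ki}\Big).\tag{3}$$

**Proposition 1.** *Under (3), $\tau=\beta_F$ almost surely. For every assignment, the observed outcomes have the same law as under (1) with $\beta_F$ replaced by $\beta_F+\delta$, where $\delta\sim\mathcal N\{0,(\nu-1)\sigma^2/N\}$ is independent of $(\eta,\epsilon)$.*

Each $u_k$ adds estimation error and creates positive correlation within the whole-plots of factor $k$. The vector $e$ cancels all of these correlations at once, and adds no estimation error. The data then follow the classical model exactly, but around the wrong coefficient. No specification test of (1) can have power above its level against (3).

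Put
$$v^*=v_{\rm mod}+(\nu-1)\sigma^2/N.$$

**Theorem 3.1.** *Consider any layout and any law of $Z$.*

*(i) Let $\hat\tau$ be any estimator, and let $\hat V$ be a statistic bounded below by a polynomial in $Y$. If $E(\hat V)\ge E(\hat\tau-\tau)^2$ for all potential outcomes, then $\sup_\beta E_\beta(\hat V)\ge v^*$.*

*(ii) If a confidence set $C$ covers $\tau$ with probability at least $1-\alpha$ for all potential outcomes, then $\sup_\beta E_\beta|C|\ge2q_\alpha\sqrt{v^*}$.*

For the usual procedures, $\hat V$ and $|C|$ depend on the outcomes only through regression residuals. The bounds then hold at every $\beta$.

In Example 1, $P_1-P_0$ and $P_2-P_0$ are mutually orthogonal projections, so $\nu=2$. Under randomization (b), the interaction has $v_{\rm mod}=\sigma^2/N$ whatever the variances of the row and column effects. Hence $v^*=2v_{\rm mod}$.

## 4. The exact price of a layout

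Let $Q_{cc}$ be the principal submatrix of $Q$ indexed by a whole-plot $c$. Define
$$\vartheta=\min\big\{N^{-1}\mathrm{tr}(Q):\ Q\succeq0,\ \ Q1=0,\ \ Q_{cc}\succeq J\text{ for every whole-plot }c\text{ of every factor}\big\}.\tag{4}$$
Harshaw, Middleton and Sävje (2021) introduced semi-definite programs for choosing quadratic variance bounds. The next theorem shows that (4) gives the optimum over all nonnegative estimators.

**Theorem 4.1.** *Assign all factors by fair coins, and let $\hat\tau_{\rm ht}=N^{-1}d_F^{\top}Y$ be the Horvitz–Thompson estimator. In (1), take $\Omega=0$ and $\beta_S=0$ for $S\neq F$, so that $\hat\tau_{\rm ht}$ has model-based variance $\sigma^2/N$. Over all nonnegative statistics $\hat V$ satisfying $E(\hat V)\ge\mathrm{var}(\hat\tau_{\rm ht})$ for all potential outcomes,*
$$\min_{\hat V}\ \sup_{\beta_F}E_\beta(\hat V)=\vartheta\,\sigma^2/N.$$
*The minimum is attained by $N^{-2}(d_F\circ Y)^\top Q(d_F\circ Y)$, where $Q$ solves (4).*

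We call $\vartheta$ the *price* of the layout. To evaluate it, take a nonempty set $G$ of factors, and link two units if they share a whole-plot of some factor in $G$. Let $\mathcal B_G$ be the partition into connected components, called clusters, and let $n_G$ be their number.

Call $G$ *nestable* if $n_G\ge2$. The factors in a nestable set have their whole-plots inside common clusters, as in a split-plot design. Call the layout *orthogonal* if the $P_k$ commute and each $\mathcal B_G$ has clusters of equal size. The classical orthogonal block structures have this property (Nelder, 1965; Bailey, 2008).

**Theorem 4.2.** *Every layout has $1\le\nu\le\vartheta$. Moreover:*

*(i) $\vartheta=1$ if and only if no cluster of $\mathcal B_{\{1,\dots,K\}}$ contains more than $N/2$ units.*

*(ii) For an orthogonal layout, $\nu$ and $\vartheta$ both equal the fractional covering number*
$$\min\Big\{\sum_{G\text{ nestable}}x_G:\ x_G\ge0,\ \ \sum_{G\text{ nestable},\,G\ni k}x_G\ge1\text{ for every }k\Big\}.\tag{5}$$

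*(iii) If a group of permutations preserves each $\mathcal C_k$ and acts transitively on the units, then $\vartheta=\nu$.*

*(iv) If $K=2$, then $\nu=2/(1+\rho)$, where $\rho$ is the spectral norm of $(P_1-P_0)(P_2-P_0)$.*

Part (i) is a converse to the split-plot reconciliation: it is free only if the experiment has common whole-plots for all factors. A strict form of the size restriction appears in Mukerjee and Dasgupta (2022).

Table 1 illustrates part (ii). Every rational number $m/r\geq1$ occurs as a price. To see this, take an $m$-way array with one factor for each set of $r$ coordinates, whose whole-plots fix those coordinates. A set of factors is nestable exactly when they share a coordinate, and (5) equals $m/r$.

**Table 1.** Prices of orthogonal layouts. The last column is $2\Phi(1.96/\sqrt\nu)-1$, the coverage of the classical 95% interval under the twin when the model-based variance is $\sigma^2/N$.

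| Layout | Price | Coverage |
|---|---|---|
| Split-plot or split-split-plot | 1 | 95.0% |
| Strip-plot in two or more equal blocks | 1 | 95.0% |
| Three-way array, one factor on each family of lines | 3/2 | 89.0% |
| Strip-plot, with or without a further factor within cells | 2 | 83.4% |
| Latin-square split-lot with three stages | 3 | 74.2% |

Parts (iii) and (iv) reach non-orthogonal layouts. For a cyclic staggered design, place $2W$ units on a circle. Hold the first factor fixed on $\{1,2\},\{3,4\},\dots$ and the second on $\{2,3\},\{4,5\},\dots$. Then $\rho=\cos(\pi/W)$ and $\vartheta=1/\cos^2\{\pi/(2W)\}$, which exceeds one but tends to one.

## 5. Reconciliation by cluster-robust covariances

### 5.1. Finite-sample results for the strip-plot design

Consider a $W_1\times W_2$ array. Completely randomize $W_{1a}\ge2$ rows to level $a$ and, independently, $W_{2b}\ge2$ columns to level $b$. The allocation need not be equal. Let $A_i$ and $B_j$ be the levels of row $i$ and column $j$.

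For $z=(a,b)$, put $N_z=W_{1a}W_{2b}$ and $g_z=\chi_F(z)/4$, and let $\hat Y(z)$ be the sample mean. The least-squares estimator is $\hat\tau=\sum_zg_z\hat Y(z)$. Define the row scores
$$R_i=\sum_bg_{(A_i,b)}W_{2b}^{-1}\sum_{j:B_j=b}Y_{ij}.$$
Let $\hat V_1=\sum_as_R^2(a)/W_{1a}$, where $s_R^2(a)$ is the sample variance of the scores at level $a$. This is the split-plot variance estimator studied by Zhao and Ding (2022), with rows as whole-plots. Define $\hat V_2$ in the same way from the columns.

Let $s_z^2$ be the row-by-column interaction mean square of the subarray that receives $z$. We propose
$$\hat V_{\rm strip}=\hat V_1+\hat V_2-\frac1{16}\sum_z\Big(\frac1{N_z}-\frac4N\Big)s_z^2.\tag{6}$$

**Theorem 5.1.** *For all potential outcomes, $E(\hat\tau)=\tau$ and $E(\hat V_{\rm strip})\ge\mathrm{var}(\hat\tau)$. If $\eta$ in (1) is the sum of i.i.d. row effects and independent i.i.d. column effects, then*
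$$E_\beta(\hat V_{\rm strip})=v_{\rm mod}+\sigma^2/N=v^*\qquad\text{for every }\beta.$$

Thus (6) attains the bound of Theorem 3.1(i) for both main effects and the interaction. Under equal allocation its correction term vanishes, so the plain sum $\hat V_1+\hat V_2$ is already optimal.

Under unequal allocation the correction can be large. Suppose that 10% of the rows and 10% of the columns are treated. For the interaction, in units of $\sigma^2/N$, the model-based variance is 7.72. The plain sum has mean 15.43, whereas (6) has mean 8.72. The corrected estimator can be negative, and its positive part remains conservative.

### 5.2. Asymptotic results for orthogonal layouts

Consider a sequence of orthogonal layouts under balanced randomization, with $K$ and the family of nestable sets fixed. Fix a solution $x$ of (5), and assume that $n=\min\{n_G:x_G>0\}\to\infty$.

Let $\tilde\tau$ be the coefficient of $d_F$ in the least-squares fit of $Y$ on $D$. Let $\tilde V_G$ be its classic cluster-robust variance with clusters $\mathcal B_G$. We propose the interval
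$$\tilde\tau\pm q_\alpha\tilde V^{1/2},\qquad\tilde V=\sum_Gx_G\tilde V_G.\tag{7}$$
For a split-plot design, (7) is the usual cluster-robust interval. For the three-way array in Table 1, $\tilde V$ is half the sum of three variances, clustered by the three families of planes.

To state the regularity condition, let $r_i=Y_i-\bar Y(Z_i)$. Then $d_F\circ r=\sum_Sf_S\circ d_S$, where the fixed vector $f_S$ has entries
$$f_{Si}=2^{-K}\sum_z\chi_S(z)\chi_F(z)\{Y_i(z)-\bar Y(z)\}.$$
For $u\in\mathbb R^N$ and partitions $\mathcal P$ and $\mathcal P'$, let $[u]_{\mathcal P}$ be the vector of class totals and $[u]_{\mathcal P,\mathcal P'}$ the two-way table of totals. Let $\|u\|_*$ be the largest spectral norm of $[u]_{\mathcal P,\mathcal C_k}$, over all $k$ and all $\mathcal P$ among $\mathcal C_1,\dots,\mathcal C_K$ and the $\mathcal B_G$ with $x_G>0$. Finally, put
$$\omega_S^2=\sum_Gx_GE\big\|[d_S\circ r]_{\mathcal B_G}\big\|^2.$$

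**Condition 1.** We have $\omega_F>0$ and, for every $S$,

- (i) $E\|f_S\circ d_S\|_*^2=o(\omega_F^2)$;
- (ii) $\omega_S^2=o(n\omega_F^2)$.

Part (i) excludes dominant whole-plots. It also excludes dominant product patterns, which cause non-Normal limits under two-way clustering (Menzel, 2021). Part (ii) makes the estimation of the other coefficients negligible.

**Theorem 5.2.**

*(i) Under Condition 1, the interval (7) has asymptotic coverage at least $1-\alpha$.*

*(ii) Under (1) with $\Omega=0$, $N\tilde V\to\nu\sigma^2$ in probability, uniformly in $\beta$.*

*(iii) Let $C_N$ be any confidence sets with asymptotic coverage at least $1-\alpha$ whenever Condition 1 holds. If $\sup_\beta\mathbb P_\beta(\sqrt N|C_N|>\ell)\to0$ under (1) with $\Omega=0$, then $\ell\ge2q_\alpha\sigma\sqrt\nu$.*

On these data, (7) is therefore asymptotically the shortest valid interval. It is longer than the classical interval by the square root of the fractional covering number.

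**Remark 1.** For the strip-plot interaction under randomization (b), adding row and column effects to the outcomes changes neither $\tilde\tau$ nor $\tilde V$. Condition 1 then needs to hold only after such effects are removed, and part (ii) extends to arbitrary row and column effects.

## 6. Discussion

Whether design-based validity is free depends on the layout. When the layout can be chosen, Theorem 4.2 favors several disconnected blocks over one fully crossed array. When a crossed layout is given, (6) and (7) pay the smallest possible price in the senses above.

A shorter interval requires an assumption on the potential outcomes. In the twin, the unit-level effects are negatively correlated within whole-plots. Xu and Yap (2024) exclude this by assuming positive correlation, which is often plausible. Proposition 1 shows that no data from the experiment can distinguish the twin from a population with constant effects.

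Our results concern two-level factors. The lower bounds allow any allocation, but outside the strip-plot design the matching procedures use equal allocation. For general layouts, attainment is proved at $\Omega=0$. Multi-level factors, and shortest intervals for non-orthogonal layouts, remain open.

---

# Supplementary Material

Section S1 collects lemmas. Sections S2, S3 and S4 prove the results of Sections 3, 4 and 5.

## S1. Notation and lemmas

In this section the randomization is balanced. Let $\zeta_k\in\{\pm1\}^{W_k}$ list the levels of factor $k$ by whole-plot. It has mean zero, and $\mathrm{cov}(\zeta_k)\preceq2I$. Put $\Gamma_k=E(d_kd_k^\top)$. Let $\Gamma_S$ be the entrywise product of the $\Gamma_k$ with $k\in S$, and let $\Gamma_\emptyset=J$.

### S1.1. Established lemmas

**Lemma S1.** *If fixed vectors $a$ satisfy $\|a\|_\infty\to0$ and $v=\mathrm{var}(a^\top\zeta_k)=O(1)$, then $E\exp(\mathrm it\,a^\top\zeta_k)-\exp(-t^2v/2)\to0$ for every $t$.*

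This is immediate along subsequences with $v\to0$. Otherwise it is Lindeberg's theorem for coins and for strata of size two, and the stratified-sampling central limit theorem of Bickel and Freedman (1984) for larger strata.

**Lemma S2.** *If $h$ is convex and $L$-Lipschitz, then $\mathrm{var}\{h(\zeta_k)\}\le4L^2$.*

*Proof.* Consider one stratum of $m$ whole-plots, and let $\zeta^{st}$ be $\zeta$ with two coordinates exchanged. The spectral gap of random transpositions (Diaconis and Shahshahani, 1981) gives
$$\mathrm{var}\{h(\zeta)\}\le m^{-1}\sum_{s<t}E\{h(\zeta)-h(\zeta^{st})\}_+^2.$$
If $g$ is a subgradient at $\zeta$, then $h(\zeta)-h(\zeta^{st})\le2|g_s-g_t|$. The bound is therefore at most $4E\sum_sg_s^2$. Sum over strata by the inequality of Efron and Stein (1981). For coins, use single sign changes in place of exchanges. ∎

### S1.2. A covering lemma

The next lemma is related to the fractional variance inequalities of Madiman and Barron (2007).

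**Lemma S3.** *Let $X_i$ be a fixed function of $Z_i$ for each $i$. If $Q\succeq0$ and $Q\circ\Gamma_k\succeq\lambda\Gamma_k$ for every $k$, then $E(X^\top QX)\ge\lambda\,\mathrm{var}(1^\top X)$.*

*Proof.* Expand $X=\sum_Sa_S\circ d_S$ with fixed vectors $a_S$. The factors are independent and centered. Hence $E(d_Sd_{S'}^\top)$ equals $\Gamma_S$ if $S=S'$ and zero otherwise, which gives
$$E(X^\top QX)-\lambda\,\mathrm{var}(1^\top X)=a_\emptyset^\top Qa_\emptyset+\sum_{S\neq\emptyset}a_S^\top\{(Q-\lambda J)\circ\Gamma_S\}a_S.$$
For any $k\in S$, the matrix in braces equals $(Q\circ\Gamma_k-\lambda\Gamma_k)\circ\Gamma_{S\setminus\{k\}}$. It is positive semi-definite by the Schur product theorem. ∎

## S2. The lower bound

**Proof of Proposition 1.** The covariance of $e$ is positive semi-definite by (2), and it annihilates $1$. Hence $1^\top e=0$. The characters $1$ and $\chi_F(z)z_k$ all differ from $\chi_F$, so $\tau=\beta_F$.

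Fix the assignment. Since $d_k$ is a constant sign on each whole-plot of factor $k$, the vector $d_k\circ u_k$ has the law of $u_k$. Therefore
$$w=e+\sum_kd_k\circ u_k\sim\mathcal N(0,H+\nu P_0)=\mathcal N\{0,I+(\nu-1)P_0\}.\tag{S1}$$
The observed vector $Y=D\beta+\eta+\sigma d_F\circ w$ is Normal with mean $D\beta$ and covariance
$$\Sigma_Z=\Omega+\sigma^2I+(\nu-1)\sigma^2N^{-1}d_Fd_F^\top.$$
This is the stated law. ∎

**Proof of Theorem 3.1.** Draw $\beta\sim\mathcal N(0,t^2I)$, then the twin, and then $Z$. Write $\bar E$ for the overall expectation. By Proposition 1, the law of the data is a Normal mixture of the laws $\mathbb P_\beta$.

Let $\iota_F$ be the coordinate vector of $\beta_F$. Given the data, $\tau=\beta_F$ is Normal with variance
$$v_t(Z)=\min_a\big\{a^\top\Sigma_Za+t^2\|D^\top a-\iota_F\|^2\big\}.$$
As $t\to\infty$, this increases to $\min\{a^\top\Sigma_Za:D^\top a=\iota_F\}$, with the empty minimum infinite. The constraint forces $a^\top d_F=1$. The limit is thus the generalized least-squares variance under (1) plus $(\nu-1)\sigma^2/N$. There are finitely many assignments, so $v_t=\min_Zv_t(Z)\to v^*$.

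For (i), the negative part of $\hat V$ is integrable. Fubini's theorem gives
$$\sup_\beta E_\beta(\hat V)\ge\bar E(\hat V)\ge\bar E(\hat\tau-\tau)^2\ge v_t.$$

For (ii), a centered interval has the largest Normal probability among sets of a given measure. Hence
$$\bar E\,1(\tau\in C)\le\bar E\Big\{2\Phi\Big(\frac{|C|}{2\sqrt{v_t}}\Big)-1\Big\}.\tag{S2}$$
The left side is at least $1-\alpha$, and $\Phi$ is concave on $[0,\infty)$. Jensen's inequality gives $\sup_\beta E_\beta|C|\ge\bar E|C|\ge2q_\alpha\sqrt{v_t}$.

Let $t\to\infty$ in both parts. ∎

## S3. The exact price

Regard $Q$ in (4) as an operator on $1^\perp$. No whole-plot contains all units, so each $H_{cc}$ is positive definite. A large multiple of $H$ is therefore strictly feasible. The minimum in (4) is attained by compactness, and strong semi-definite duality gives
$$N\vartheta=\max\Big\{1^\top U1:\ U=\sum_kU_k,\ \ HUH\preceq H\Big\}.\tag{S3}$$
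Here each $U_k$ ranges over positive semi-definite matrices that are block diagonal with respect to $\mathcal C_k$.

**Proof of Theorem 4.1.** Take $\sigma=1$ without loss of generality, and put $X=d_F\circ Y$.

*Attainment.* Under fair coins, $\Gamma_k$ is the indicator matrix of sharing a whole-plot of factor $k$. The constraints in (4) thus give $Q\circ\Gamma_k\succeq\Gamma_k$. By Lemma S3, $N^{-2}X^\top QX$ is conservative. Under the model, $X\sim\mathcal N(\beta_F1,I)$ given $Z$. Since $Q1=0$, the estimator has mean $\vartheta/N$.

*Lower bound.* Let $(U_k)$ solve (S3). Draw independently $u_k\sim\mathcal N(0,U_k)$, $e\sim\mathcal N(0,H-HUH)$ and $b\sim\mathcal N(0,t^2)$. For fixed $\lambda\in(0,1)$, set
$$Y_i(z)=\sqrt\lambda\,\chi_F(z)\Big(b+e_i+\sum_kz_ku_{ki}\Big),$$
and write $\bar E$ for the overall expectation.

Here $\tau=\sqrt\lambda\,b$. For every assignment, $d_k\circ u_k$ has the law of $u_k$, because $U_k$ is block diagonal. Since $\hat\tau_{\rm ht}$ is unbiased and $\hat V$ is conservative,
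$$\bar E(\hat V)\ge\bar E(\hat\tau_{\rm ht}-\tau)^2=\lambda N^{-2}1^\top U1=\lambda\vartheta/N.$$

Given $Z$, we have $X\sim\mathcal N(0,\lambda\Sigma_1)$ with $\Sigma_1=H-HUH+U+t^2J$. Under the model with $\beta_F\sim\mathcal N(0,t^2)$, we instead have $X\sim\mathcal N(0,\Sigma_2)$ with $\Sigma_2=I+t^2J$. Since $\Sigma_2^{-1/2}=H+(1+Nt^2)^{-1/2}P_0$,
$$\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}\to H+P_0=I\qquad(t\to\infty).$$
For large $t$, therefore, $\Sigma_1$ is nonsingular and $\lambda\Sigma_1\preceq\Sigma_2$. The ratio of the first Normal density to the second is then at most
$$\{\det\Sigma_2/\det(\lambda\Sigma_1)\}^{1/2}\to\lambda^{-N/2}.$$
Because $\hat V\ge0$, it follows that $\lambda\vartheta/N\le\lambda^{-N/2}\sup_{\beta_F}E_\beta(\hat V)$. Let $\lambda\uparrow1$. ∎

**Proof of Theorem 4.2.** Taking $U_k=y_kP_k$ in (S3) gives $\nu\le\vartheta$.

*(i)* Every feasible $Q$ has diagonal entries at least one. If $\vartheta=1$, an optimal $Q$ is thus the Gram matrix of unit vectors $v_1,\dots,v_N$. Each $Q_{cc}-J$ is positive semi-definite with zero diagonal, so it vanishes. The vectors are therefore constant on whole-plots, and hence on connected components.

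The constraint $Q1=0$ now says that vectors whose lengths are the component sizes sum to zero. By the polygon inequality, such vectors exist exactly when the largest size is at most $N/2$. Conversely, any such polygon gives a feasible $Q$ with unit diagonal.

*(ii)* By linear programming duality, (5) equals the maximum of $\sum_ky_k$ over $y\ge0$ satisfying $\sum_{k\in G}y_k\le1$ for all nestable $G$. Take such a $y$.

The commuting projections $P_k$ have a common eigenbasis of $1^\perp$. Suppose that a basis vector is fixed by exactly those $P_k$ with $k\in G\ne\emptyset$. It is constant on the clusters of $\mathcal B_G$ but is not a constant vector, so $G$ is nestable. Its eigenvalue for $\sum_ky_k(P_k-P_0)$ is $\sum_{k\in G}y_k\le1$. Thus $y$ is feasible in (2), and $\nu$ is at least (5).

Conversely, let $B_G$ be the indicator matrix of sharing a cluster of $\mathcal B_G$. Put $Q_G=(n_GB_G-J)/(n_G-1)$. The clusters have equal sizes, so $Q_G\succeq0$ and $Q_G1=0$. Its entries within clusters equal one. For any $x$ feasible in (5), the matrix $\sum_Gx_GQ_G$ is therefore feasible in (4), with trace $N\sum_Gx_G$. Hence $\vartheta$ is at most (5).

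*(iii)* Average a solution of (S3) over the group. This preserves feasibility and the objective. By transitivity, $U_k1=y_k1$ for some $y_k\ge0$. Block diagonality gives $U_kP_k=y_kP_k$, and hence $U_k\succeq y_kP_k$. Thus $y$ is feasible in (2), and $N\vartheta=1^\top U1=N\sum_ky_k\le N\nu$.

*(iv)* By the principal-angle decomposition of two subspaces, the largest eigenvalue of $y_1(P_1-P_0)+y_2(P_2-P_0)$ is
$$\tfrac12\big[y_1+y_2+\{(y_1-y_2)^2+4\rho^2y_1y_2\}^{1/2}\big]\ge\tfrac12(y_1+y_2)(1+\rho).$$
Equality holds when $y_1=y_2$. ∎

## S4. Cluster-robust covariances

### S4.1. Proof of Theorem 5.1

Let $w_{ij}(z)$ be the array $g_zY_{ij}(z)$ after centering both its rows and its columns. Define the positive semi-definite $4\times4$ matrix
$$\Lambda(z,z')=\frac{\sum_{i,j}w_{ij}(z)w_{ij}(z')}{(W_1-1)(W_2-1)}.$$
Put $\xi_i(a)=1(A_i=a)/W_{1a}-1/W_1$ and $M_1=\mathrm{diag}(W_1/W_{1a})-J$. Define $\psi_j(b)$ and $M_2$ in the same way for columns. Complete randomization gives
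$$E\{\xi_i(a)\xi_{i'}(a')\}=\frac{M_1(a,a')}{W_1(W_1-1)}\Big\{1(i=i')-\frac1{W_1}\Big\},\tag{S4}$$
and likewise for $\psi$.

*Conservativeness.* Expand
$$\hat\tau=\sum_{z=(a,b)}\sum_{i,j}\{W_1^{-1}+\xi_i(a)\}\{W_2^{-1}+\psi_j(b)\}g_zY_{ij}(z)=\tau+T_1+T_2+T_{12}.$$
Here $T_1$ is linear in $\xi$, $T_2$ is linear in $\psi$, and $T_{12}=\sum_{z,i,j}\xi_i(a)\psi_j(b)w_{ij}(z)$. These terms are centered and uncorrelated. By (S4),
$$E\,\mathrm{var}(\hat\tau\mid B)+E\,\mathrm{var}(\hat\tau\mid A)-\mathrm{var}(\hat\tau)=\mathrm{var}(T_{12})=N^{-1}\mathrm{tr}\{(M_1\otimes M_2)\Lambda\}.$$

Given $B$, the rows form a completely randomized experiment with potential scores $R_i(a)$. Neyman's variance formula gives
$$E(\hat V_1\mid B)=\mathrm{var}(\hat\tau\mid B)+S_t^2/W_1,$$
where $S_t^2$ is the finite-population variance of $t_i=\sum_aR_i(a)$. The centered value $t_i-\bar t$ is a constant plus the mean-zero variable $\sum_{z,j}\psi_j(b)w_{ij}(z)$. By the column version of (S4),
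$$E(S_t^2)/W_1\ge N^{-1}\mathrm{tr}\{(J\otimes M_2)\Lambda\}.$$
The same argument for $\hat V_2$ gives the term $M_1\otimes J$.

The three matrices sum to
$$M_1\otimes M_2+J\otimes M_2+M_1\otimes J=\mathrm{diag}(N/N_z)-J\succeq\mathrm{diag}(N/N_z-4).$$
Consequently,
$$E(\hat V_1+\hat V_2)-\mathrm{var}(\hat\tau)\ge\sum_z(1/N_z-4/N)\Lambda(z,z).$$

An interaction mean square is the average of $(Y_{ij}-Y_{ij'}-Y_{i'j}+Y_{i'j'})^2/4$ over pairs of distinct rows and pairs of distinct columns. Hence $E(s_z^2)=16\Lambda(z,z)$, and (6) is conservative.

*Mean under the model.* Averaging over rows or columns maps the column space of $D$ into itself. Ordinary and generalized least squares therefore coincide. Thus $v_{\rm mod}=v_1+v_2+v_e$, where $v_1$ and $v_2$ are the contributions of the row and column effects, and $v_e=\sigma^2\sum_z(16N_z)^{-1}$.

Column effects add a common constant to all row scores at a given level. Hence $E_\beta(\hat V_1)=v_1+v_e$, and similarly $E_\beta(\hat V_2)=v_2+v_e$. Since $E_\beta(s_z^2)=\sigma^2$, the subtracted term in (6) has mean $v_e-\sigma^2/N$. The total is $v_{\rm mod}+\sigma^2/N$. ∎

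### S4.2. Proof of Theorem 5.2(i)

Rescale the outcomes so that $\omega_F=1$. Put $X=d_F\circ r$, $T=1^\top X$ and $Q=\sum_Gx_GB_G$. Let $\kappa=\sum_S\|f_S\circ d_S\|_*$, so that $E(\kappa^2)\to0$ by Condition 1(i).

*Step 1: variance bound.* We show that $Q\circ\Gamma_k\succeq(1-1/n)\Gamma_k$. Every $B_G\circ\Gamma_k$ is positive semi-definite. It thus suffices to prove the inequality for $B_G$ over a family of sets $G$ with total weight at least one.

- Under (a), $B_G\circ\Gamma_k=\Gamma_k$ whenever $k\in G$.
- Under (c), the same identity holds whenever $G$ contains the coarser factor.
- Under (b), $\Gamma_k=N(P_k-P_0)/(W_k-1)$. For $k\in G$ with $x_G>0$, we have $B_G\circ P_k=P_k$ and $B_G\circ P_0\preceq P_k/n$. Hence $B_G\circ\Gamma_k\succeq(1-1/n)\Gamma_k$.

Each $d_S^\top r$ has mean zero, so Lemma S3 gives
$$E(d_S^\top r)^2\le\frac n{n-1}\,\omega_S^2\qquad\text{for every }S.\tag{S5}$$
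In particular, $\limsup\mathrm{var}(T)\le1$.

*Step 2: concentration.* Fix all factors except $l$. The vector $[X]_{\mathcal B_G}$ is affine in $\zeta_l$, with matrix
$$\Big[\sum_{S\ni l}f_S\circ d_{S\setminus\{l\}}\Big]_{\mathcal B_G,\mathcal C_l}.$$
Replacing $d_{S\setminus\{l\}}$ by $d_S$ only changes the signs of columns. For $x_G>0$, the spectral norm is thus at most $\kappa$. Lemma S2 and the Efron–Stein inequality over factors give
$$\mathrm{var}\big\|[X]_{\mathcal B_G}\big\|\le4K\,E(\kappa^2)\to0.$$
These norms have bounded second moments. Therefore $X^\top QX=\sum_Gx_G\|[X]_{\mathcal B_G}\|^2\to1$ in probability.

*Step 3: Normality.* Write $T=\sum_kL_k$, where
$$L_k=a_k^\top\zeta_k,\qquad a_k=\Big[\sum_{S:\max S=k}f_S\circ d_{S\setminus\{k\}}\Big]_{\mathcal C_k}.$$
The vector $a_k$ depends only on earlier factors, so the $L_k$ are martingale differences. The table $[u]_{\mathcal C_k,\mathcal C_k}$ is diagonal, which gives $\|a_k\|_\infty\le\kappa$.

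The conditional standard deviation of $L_k$ is $\|\mathrm{cov}(\zeta_k)^{1/2}a_k\|$. As a function of $\zeta_l$ with $l<k$, it is convex with Lipschitz constant at most $\sqrt2\kappa$. This follows as in Step 2, now changing the signs of both rows and columns. Its variance therefore tends to zero, and the conditional variance of $L_k$ equals $\mathrm{var}(L_k)+o_{\mathbb P}(1)$.

Apply Lemma S1 conditionally. By bounded convergence,
$$E\big|E(e^{\mathrm itL_k}\mid\zeta_1,\dots,\zeta_{k-1})-e^{-t^2\mathrm{var}(L_k)/2}\big|\to0.$$
Iterating from $k=K$ down to $k=1$ gives $E(e^{\mathrm itT})-e^{-t^2\mathrm{var}(T)/2}\to0$. Every subsequential limit of $T$ is thus $\mathcal N(0,v)$ with $v\le1$.

*Step 4: least squares.* Each row of $\Gamma_k$ has absolute sum at most $2N/W_k\le2N/n$. Hence $E(N^{-1}1^\top d_S)^2\le2/n$ for $S\ne\emptyset$, and
$$\Xi=N(D^\top D)^{-1}=I+O_{\mathbb P}(n^{-1/2}).$$
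The inverse exists with probability tending to one.

By (S5) and Condition 1(ii), $D^\top r=o_{\mathbb P}(\sqrt n)$. It follows that $N(\tilde\tau-\tau)=T+o_{\mathbb P}(1)$. It also follows that the fitted residuals $\hat r$ satisfy $\|\hat r-r\|_\infty=o_{\mathbb P}(\sqrt n/N)$.

By definition of the cluster-robust variance,
$$N^2\tilde V_G=\Big\|\sum_S\Xi_{FS}[d_S\circ\hat r]_{\mathcal B_G}\Big\|^2.$$
Take $G$ with $x_G>0$. Since $\|[u]_{\mathcal B_G}\|\le Nn^{-1/2}\|u\|_\infty$, replacing $\hat r$ by $r$ changes the vector inside the norm by $o_{\mathbb P}(1)$. Each term with $S\ne F$ then has norm $O_{\mathbb P}(n^{-1/2}\omega_S)=o_{\mathbb P}(1)$.

Thus $N^2\tilde V=X^\top QX+o_{\mathbb P}(1)\to1$ in probability. Step 3 and Slutsky's theorem give the coverage. ∎

### S4.3. Proof of Theorem 5.2(ii) and (iii)

Take $\Omega=0$. We first show that, under both (1) and (3), the ratios in Condition 1 tend to zero and $\omega_S^2/N\to\nu\sigma^2$ in probability. None of these quantities depends on $\beta$. Write $\bar E$ for expectation over both the population and the assignment.

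*The tables.* Under (1), the only nonzero coefficient vector is $f_F=H\epsilon$. Under (3), the only ones are $f_\emptyset=\sigma e$ and $f_{\{k\}}=\sigma Hu_k$. Given $Z$, each $f_S\circ d_S$ is thus centered Normal with covariance at most $\sigma^2I$. By Jensen's inequality,
$$\bar E\|f_S\circ d_S\|_*^2\le\sigma^2\bar E\|\xi\|_*^2,\qquad\xi\sim\mathcal N(0,I).$$

Any relevant table $M$ of $\xi$ has independent entries with variances $|b\cap c|$, where the classes $b$ and $c$ contain at most $N/n$ units. Wick's formula gives
$$\bar E\,\mathrm{tr}\{(MM^\top)^2\}=\sum_b|b|^2+\sum_c|c|^2+\sum_{b,c}|b\cap c|^2\le3N^2/n.$$
The trace bounds the fourth power of the spectral norm. Hence $\bar E\|f_S\circ d_S\|_*^2=O(N/\sqrt n)=o(N)$.

*The scales.* In both models we can write $d_F\circ r=\sigma\xi+\Delta$, where $\xi\sim\mathcal N(0,I)$ given $Z$ and $\bar E\|\Delta\|_\infty^2=O(1/N)$.

- Under (1), take $\sigma\xi=d_F\circ\epsilon$ and $\Delta=-\bar\epsilon\,d_F$.
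- Under (3), with $w$ from (S1), take $\xi=Hw+\nu^{-1/2}P_0w$ and $\Delta=\sigma(1-\nu^{-1/2})\bar w1-\sigma\sum_k\bar u_kd_k$.

The cluster totals of $d_S\circ d_F\circ\xi$ have squared norm distributed as $N\chi^2_{n_G}/n_G$. Those of $d_S\circ d_F\circ\Delta$ have expected squared norm $O(N/n)$. Therefore $N^{-1}\|[d_S\circ r]_{\mathcal B_G}\|^2\to\sigma^2$ in $L^1$.

Average over $Z$ and use $\sum_Gx_G=\nu$ from Theorem 4.2(ii). This gives $\omega_S^2/N\to\nu\sigma^2$ in $L^1$ for every $S$.

*Conclusion.* Choose $\delta_N\to0$ slowly. Let $\mathcal Y_N$ be the set of populations for which all ratios in Condition 1 are at most $\delta_N$. Both random populations lie in $\mathcal Y_N$ with probability tending to one, uniformly in $\beta$. Every sequence chosen from the sets $\mathcal Y_N$ satisfies Condition 1. Any limit that holds under Condition 1 therefore holds uniformly over $\mathcal Y_N$.

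Section S4.2 now gives $N^2\tilde V/\omega_F^2\to1$ in probability under (1). Together with $\omega_F^2/N\to\nu\sigma^2$, this proves (ii).

For (iii), the coverage of $C_N$ under the twin is at least $1-\alpha-o(1)$, uniformly in $\beta$. The Cauchy–Schwarz inequality gives $v_{\rm mod}\ge\sigma^2/N$, so $v^*\ge\nu\sigma^2/N$. Let $t\to\infty$ in (S2) to obtain
$$1-\alpha-o(1)\le2\Phi\Big(\frac{\ell}{2\sigma\sqrt\nu}\Big)-1+\sup_\beta\mathbb P_\beta(\sqrt N|C_N|>\ell).$$
The last term tends to zero, so $\ell\ge2q_\alpha\sigma\sqrt\nu$. ∎
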